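\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage,float}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short convergence proof for the nonlinear preconditioned\\
primal-dual method with projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of weak convergence for the nonlinear preconditioned primal-dual method with projection of Zhang, Wang and Zhang. Their theorem first needs a correction. Its proof uses cocoercivity of the coupling operator, which is not among its hypotheses, and we show that the method diverges on $\min_x\max_y xy$ for every admissible preconditioner. With cocoercivity stated as a hypothesis, we prove all three conclusions of the theorem under a weaker condition on the preconditioner. The proof rests on one inequality between two prediction steps. At a solution, it gives descent. At a weak cluster point, it shows that this point is a solution. The sum theorem for maximally monotone operators and the closedness of their graphs, on which earlier proofs rely, are not needed. The same argument gives sublinear and linear rates and, with a different halfspace, covers all convex-concave problems and some nonconvex-nonconcave ones.
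\end{abstract}

\section{Introduction}
Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces. We study the minimax problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x)+\phi(x,y)-g(y),
\end{equation}
in which $f$ and $g$ are proper, l.s.c.\ and convex, and the coupling $\phi$ has a Lipschitz gradient. Convex constraints can be included in $f$ and $g$. The optimality condition of \eqref{eq:problem} is an inclusion $0\in Au+Bu$, where $A$ collects the subdifferentials and $B=(\nabla_x\phi,-\nabla_y\phi)$.

For bilinear $\phi$, the standard algorithm is that of Chambolle and Pock \cite{CP}, which He and Yuan \cite{HY} interpreted as a proximal point method with a linear preconditioner. Nonlinear and asymmetric preconditioners were introduced independently by B\`ui and Combettes \cite{BuiC} and by Giselsson \cite{Gis}. In both works, a resolvent step produces a halfspace that contains the solutions, and the iterate is then projected onto it; see \cite{Com} for a survey. Zhang, Wang and Zhang \cite{ZWZ} applied this scheme to \eqref{eq:problem} with a block triangular preconditioner. Their main result, \cite[Theorem 5.1]{ZWZ}, asserts weak convergence for weakly convex-weakly concave $\phi$.

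The work closest to ours is \cite[Theorem 2]{Gis}, which gives the same conclusions when $B$ is cocoercive. Its proof has two separate parts. The first establishes separation and Fej\'er monotonicity. The second builds a sequence in the graph of $A+B$, invokes the sum theorem \cite[Corollary 25.5]{BC} to see that $A+B$ is maximally monotone, and then uses the weak-strong closedness of such graphs \cite[Proposition 20.38]{BC}. The recent proof of Marcavillaca and Rold\'an \cite[Theorem 3.5]{MR} cites the same two results. The proofs in \cite{BuiC,ZWZ} also conclude through closedness of the graph. Pesquet and Rold\'an \cite{PR} assume this closedness, and give sufficient conditions for it through the resolvent of $A+B$. This raises the question of whether the second part is needed at all.

It is not. The computation that gives separation can compare two arbitrary prediction steps, at no extra cost, and in that form it also identifies the cluster points. The ingredients are classical. The case in which one of the two points is a solution is \cite[Theorem 1(iii)]{Gis}. Testing a monotonicity inequality at a weak limit goes back to Minty \cite{Min} and Browder \cite{Bro}, and is applied to the standard resolvent in \cite[Proposition 3.3]{PR}. Uniqueness of the cluster point is Opial's argument \cite{Opi}. What we add is to run the test on the prediction map of the algorithm itself, so that one inequality does the work of both parts.

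\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We show that \cite[Theorem 5.1]{ZWZ} is false as stated (Proposition \ref{prop:counter}). We therefore do not prove it under its printed hypotheses alone. The missing hypothesis is the cocoercivity of $B$, which is used in \cite[Section 4.1]{ZWZ} without being assumed.
\item With that hypothesis, we prove all conclusions of the theorem, for the same algorithm and the same relaxation parameters, in any Hilbert space (Theorem \ref{thm:weak}). The proof consists of Lemma \ref{lem:key} and three short steps. It needs no self-adjointness, and a weaker lower bound on the preconditioner suffices.
\item We derive sublinear and linear rates from the same inequality. We also show that the proof applies without cocoercivity once the halfspace is changed.
\end{itemize}

\noindent\textbf{Organization.}
Section 2 fixes notation and Section 3 describes the preconditioner. Section 4 contains the algorithm, the key inequality and the counterexample. Section 5 states the convergence results, Section 6 relates them to other algorithms, and Section 7 concludes. Proofs not given in the text are in the Appendices.

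\section{Preliminaries}

\subsection{The operators}
Let $\mathcal H=\mathcal X\times\mathcal Y$. We write $\zer P=\{u:0\in Pu\}$, and $\Pi_S$ is the projection onto a nonempty closed convex set $S$. A set-valued operator $A$ is monotone if $\langle r-r',w-w'\rangle\ge0$ whenever $w\in Ar$ and $w'\in Ar'$. A map $C$ is $m$-strongly monotone if $\langle u-v,Cu-Cv\rangle\ge m\|u-v\|^2$ for all $u,v$.

Besides Banach's fixed point theorem, we use only the following textbook facts \cite{BC}.
\begin{enumerate}[(F1)]
\item If $h$ is proper, l.s.c.\ and convex, then $\partial h$ is monotone, and $\operatorname{prox}_{sh}=(I+s\partial h)^{-1}$ is everywhere defined and nonexpansive for $s>0$.
\item A bounded sequence has a weak cluster point, that is, a weak subsequential limit. If it has only one, it converges weakly.
\item If $p_k\rightharpoonup p$ and $q_k\to q$, then $\langle p_k,q_k\rangle\to\langle p,q\rangle$.
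\end{enumerate}

\subsection{The reformulation of \eqref{eq:problem}}
For $u=(x,y)$, put $h(u)=f(x)+g(y)$ and
\[
Au=\partial h(u)=\partial f(x)\times\partial g(y),\qquad
Bu=\bigl(\nabla_x\phi(u),-\nabla_y\phi(u)\bigr),\qquad P=A+B.
\]
As in \cite{ZWZ}, the task is to find a point of $\zer P$. When $\phi$ is convex-concave, $B$ and $P$ are monotone and these points are the saddle points of \eqref{eq:problem}.

\section{The preconditioner $M$}
Given maps $N_1,N_2,Q$, the preconditioner of \cite{ZWZ} is
\[
M=C-B,\qquad\text{where}\quad C(x,y)=(N_1x,\ Qx+N_2y).
\]
Its warped resolvent is $R=(M+P)^{-1}M=(C+A)^{-1}(C-B)$. The triangular form makes $R$ easy to evaluate, but the convergence proof uses only the following properties.

\begin{assumption}\label{as:problem}
The functions $f$ and $g$ are proper, l.s.c.\ and convex, $B$ is $L$-Lipschitz with $L>0$, and $\zer P\ne\emptyset$.
\end{assumption}

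\begin{assumption}\label{as:kernel}
The map $C:\mathcal H\to\mathcal H$ is $m$-strongly monotone and $\ell$-Lipschitz, and $\delta:=m-L/4>0$.
\end{assumption}

\begin{remark}\label{rem:source}
The hypotheses of \cite[Theorem 5.1]{ZWZ} are Assumption \ref{as:problem} together with the following. The function $\phi$ is weakly convex-weakly concave with modulus $\gamma\ge0$. Each $N_i$ is invertible, $\mu_i$-strongly monotone and $L_i$-Lipschitz. The maps $N_1,N_2,Q$ are self-adjoint, $M+P$ is maximally monotone, and
\[
\mu:=\min\{\mu_1,\mu_2\}-L-\tfrac12\|Q\|>\gamma+\tfrac L4 .
\]
Since $|\langle Qx,y\rangle|\le\frac12\|Q\|(\|x\|^2+\|y\|^2)$, these imply Assumption \ref{as:kernel} with $m=\mu+L$ and $\ell=\max\{L_1,L_2\}+\|Q\|$. Thus \cite{ZWZ} requires $m>\gamma+5L/4$, where we require $m>L/4$.
\end{remark}

\subsection{The well-defined resolvent}
\begin{lemma}\label{lem:R}
Under Assumptions \ref{as:problem} and \ref{as:kernel}, $R$ is single-valued and everywhere defined, and $Ru=u$ if and only if $u\in\zer P$.
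\end{lemma}

For $u\in\mathcal H$, define
\[
d(u)=u-Ru,\qquad a(u)=Cu-CRu,\qquad
\sigma(u)=\langle d(u),a(u)\rangle-\tfrac L4\|d(u)\|^2 .
\]
The definition of $R$ says that
\begin{equation}\label{eq:incl}
a(u)-Bu\in A(Ru),
\end{equation}
and Assumption \ref{as:kernel}, applied to the points $u$ and $Ru$, says that
\begin{equation}\label{eq:bounds}
\sigma(u)\ge\delta\|d(u)\|^2,\qquad \|a(u)\|\le\ell\|d(u)\|.
\end{equation}

\section{Nonlinear preconditioned primal-dual method}

\subsection{The projected correction step}
The method is Algorithm \ref{alg:1}, with relaxation parameters $\theta_k\in(0,2)$.

\begin{algorithm}[H]
\caption{The method of \cite{ZWZ}}\label{alg:1}
\begin{algorithmic}[1]
\STATE Choose $u_0\in\mathcal H$.
\FOR{$k=0,1,\dots$}
\STATE $r_k=Ru_k$
\STATE $H_k=\{z:\langle z-r_k,Cu_k-Cr_k\rangle\le\frac L4\|u_k-r_k\|^2\}$
\STATE $u_{k+1}=u_k+\theta_k(\Pi_{H_k}u_k-u_k)$
\ENDFOR
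\end{algorithmic}
\end{algorithm}

Write $d_k,a_k,\sigma_k$ for the values of $d,a,\sigma$ at $u_k$. Then $H_k=\{z:\langle u_k-z,a_k\rangle\ge\sigma_k\}$. If $d_k\neq0$, then $\sigma_k>0$ and $a_k\ne0$, and we put $t_k=\sigma_k/\|a_k\|^2$. If $d_k=0$, we put $t_k=0$. In both cases, the formula for projecting onto a halfspace and \eqref{eq:bounds} give
\begin{equation}\label{eq:step}
u_{k+1}=u_k-\theta_kt_ka_k,\qquad
\sigma_k=t_k\|a_k\|^2,\qquad
t_k\|a_k\|\ge\frac\delta\ell\|d_k\|.
\end{equation}

The constant $L/4$ in $H_k$ comes from the next property. It is the one invoked, under the name ``$\frac1L$-coercivity'', in \cite[Section 4.1]{ZWZ}.

\begin{assumption}[cocoercivity]\label{as:coco}
$\langle u-v,Bu-Bv\rangle\ge\frac1L\|Bu-Bv\|^2$ for all $u,v\in\mathcal H$.
\end{assumption}

\begin{lemma}\label{lem:key}
Under Assumptions \ref{as:problem}, \ref{as:kernel} and \ref{as:coco}, for all $u,v\in\mathcal H$,
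\begin{equation}\label{eq:key}
\langle Ru-Rv,\ a(u)-a(v)\rangle\ \ge\ -\tfrac L4\|d(u)-d(v)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $b=Bu-Bv$ and $e=d(u)-d(v)$, so that $Ru-Rv=u-v-e$. By \eqref{eq:incl} and the monotonicity of $A$, and then by cocoercivity,
\[
\langle Ru-Rv,a(u)-a(v)\rangle\ge\langle u-v-e,b\rangle
\ge\tfrac1L\|b\|^2-\|e\|\,\|b\|\ge-\tfrac L4\|e\|^2 .\qedhere
\]
\end{proof}

\subsection{Remarks about the assumptions}
Assumption \ref{as:coco} holds, for a suitable $L$, whenever $\phi$ is strongly convex-strongly concave with a Lipschitz gradient. It fails for every nonzero bilinear coupling, and it cannot simply be dropped.

\begin{proposition}\label{prop:counter}
Let $\mathcal X=\mathcal Y=\mathbb R$, $f=g=0$ and $\phi(x,y)=xy$, so that $\zer P=\{0\}$. Take any $L\ge1$, any $C$ satisfying Assumption \ref{as:kernel}, and any $\theta_k\in(0,2)$ with $\liminf_k\theta_k(2-\theta_k)>0$. If $u_0\ne0$, then Algorithm \ref{alg:1} gives $\|u_k\|\to\infty$ and $\|u_k-r_k\|\to\infty$.
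\end{proposition}

For instance, take $N_1=N_2=4I$, $Q=0$, $L=1$ and $\theta_k=1$. Then $\gamma=0$, $\mu=3$ and $M+P=4I$, so every hypothesis listed in Remark \ref{rem:source} holds. Yet
\[
\|u_k\|^2=\bigl(1+(15/64)^2\bigr)^k\|u_0\|^2 .
\]
All three conclusions of \cite[Theorem 5.1]{ZWZ} fail. Here $P$ is a monotone linear isometry, so neither monotonicity nor metric subregularity, which are assumed for the rates in \cite{ZWZ}, prevents divergence.

Nor can other halfspaces provide separation under the printed hypotheses alone. For $f=g=0$ and $\phi(x,y)=\cos x+\cos y$, the set $\zer P=\pi\mathbb Z^2$ lies in no proper halfspace.

\section{Convergence}

\subsection{Weak convergence}
Our main result is \cite[Theorem 5.1]{ZWZ} with the missing hypothesis supplied.

\begin{theorem}\label{thm:weak}
Let Assumptions \ref{as:problem}, \ref{as:kernel} and \ref{as:coco} hold, and let $\theta_k\in(0,2)$ satisfy $\liminf_k\theta_k(2-\theta_k)>0$. Then, for the sequences of Algorithm \ref{alg:1},
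\begin{enumerate}[(i)]
\item $\|u_k-z\|$ converges for each $z\in\zer P$;
\item $\|u_k-r_k\|\to0$;
\item $u_k\rightharpoonup\bar u$ for some $\bar u\in\zer P$.
\end{enumerate}
\end{theorem}

The proof applies \eqref{eq:key} twice, with $u=u_k$. When $v$ is a solution, \eqref{eq:key} says that $v\in H_k$, and this gives (i) and (ii). When $v$ is a weak cluster point, \eqref{eq:key} becomes $\sigma(v)\le0$ in the limit, and then $Rv=v$ by \eqref{eq:bounds}.

\subsection{Sublinear convergence}
As in \cite{ZWZ}, the last-iterate rate concerns the variant in which $\theta_kt_k$ is replaced by a constant $s$. It uses linearity of $C$, which follows from the self-adjointness assumed there.

\begin{theorem}\label{thm:sub}
Let Assumptions \ref{as:problem}, \ref{as:kernel} and \ref{as:coco} hold, and let $z\in\zer P$.
\begin{enumerate}[(i)]
\item Algorithm \ref{alg:1} satisfies
\[
\min_{k\le n}\|u_k-r_k\|^2\le
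\frac{\ell^2\|u_0-z\|^2}{\delta^2\sum_{k\le n}\theta_k(2-\theta_k)} .
\]
\item Let $C$ be linear, and let $\tau>0$ satisfy $\langle w,Cw\rangle-\frac L4\|w\|^2\ge\tau\|Cw\|^2$ for all $w$; the value $\tau=\delta/\ell^2$ always does. If $u_{k+1}=u_k-sa_k$ with $0<s<2\tau$, then $\|a_k\|$ is nonincreasing and
\[
m^2\|u_n-r_n\|^2\le\|a_n\|^2\le\frac{\|u_0-z\|^2}{s(2\tau-s)(n+1)} .
\]
\end{enumerate}
\end{theorem}

These bounds are in the norm of $\mathcal H$. The rate in \cite{ZWZ} is weighted by $MC^{-1}/s$, which need not be linear or symmetric, and we make no claim about that weighted form.

\subsection{Linear convergence}
\begin{definition}
The operator $P$ is metrically subregular at $z\in\zer P$ for $0$ if there are $\kappa\ge0$ and neighborhoods $U$ of $z$ and $V$ of $0$ such that $\dist(r,\zer P)\le\kappa\|w\|$ for all $r\in U$ and $w\in Pr\cap V$.
\end{definition}

\begin{theorem}\label{thm:lin}
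Let Assumptions \ref{as:problem}, \ref{as:kernel} and \ref{as:coco} hold, and let $\theta_k\in[\varepsilon,2-\varepsilon]$ with $\varepsilon\in(0,1)$. Suppose that $P$ is metrically subregular for $0$ at each of its zeros, and that either $\dim\mathcal H<\infty$ or one can always take $U=\mathcal H$. Then, from some index on, $\dist(u_k,\zer P)\to0$ Q-linearly and $u_k\to\bar u\in\zer P$ R-linearly.
\end{theorem}

\section{Connections to existing algorithms}
Algorithm \ref{alg:1} is the nonlinear forward-backward method of \cite{Gis} with kernel $C$. That method also allows weighted norms, which we leave out, and kernels $C_k$ that change with $k$. Changing kernels cost nothing here, provided that they share the constants $m$ and $\ell$. Indeed, the proof of Lemma \ref{lem:key} uses only \eqref{eq:incl}, so one may use $C_k$ at $u_k$ and $C_0$ at $v$.

To treat bilinear and nonmonotone couplings, keep the prediction step and change the halfspace. Suppose that $P$ is $\rho$-cohypomonotone for some $\rho\ge0$, that is,
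\begin{equation}\label{eq:cohypo}
\langle r-r',w-w'\rangle\ge-\rho\|w-w'\|^2\qquad(w\in Pr,\ w'\in Pr').
\end{equation}
Put $\hat a(u)=Mu-MRu$ and $\hat a_k=\hat a(u_k)$, and replace $H_k$ by
\begin{equation}\label{eq:newH}
\hat H_k=\{z:\langle z-r_k,\hat a_k\rangle\le\rho\|\hat a_k\|^2\}.
\end{equation}

\begin{theorem}\label{thm:other}
Let Assumptions \ref{as:problem} and \ref{as:kernel} and condition \eqref{eq:cohypo} hold, with
\[
\hat\delta:=m-L-\rho(\ell+L)^2>0 .
\]
Let $\theta_k$ be as in Theorem \ref{thm:weak}. Then conclusions (i)--(iii) of that theorem hold for Algorithm \ref{alg:1} with the halfspaces \eqref{eq:newH}.
\end{theorem}

If $\phi$ is convex-concave, then $\rho=0$ and $\hat\delta=\mu$. In that case the hypotheses of \cite{ZWZ} suffice, and we recover an instance of \cite[Theorem 4.2]{BuiC}. When $C$ is a multiple of $I$, the scheme is the adaptive extragradient method of Pethick et al.\ \cite{Pet}, who analyze it in finite dimensions under a weak Minty condition. A nonconvex-nonconcave instance is $f=g=0$ and $\phi(x,y)=xy-(x^2-y^2)/20$, with $\rho=0.1$, $L=1.01$ and $C=3I$.

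\begin{remark}\label{rem:two}
The proof in \cite{ZWZ} needs cocoercivity for two facts: $\zer P\subset H_k$ for all $k$, and $P$ is monotone. If one assumes these two facts in place of Assumption \ref{as:coco}, and $m>L$ as in \cite{ZWZ}, then Theorem \ref{thm:weak} still holds. Step 1 of its proof uses only the inclusion. Step 2 can be taken from the proof of Theorem \ref{thm:other} with $\rho=0$, since there it uses only \eqref{eq:cohypo}, $\hat\delta>0$ and $d_k\to0$. Step 3 is unchanged.
\end{remark}

\section{Conclusions}
The weak convergence theorem of \cite{ZWZ} fails as printed, and it holds once the cocoercivity used in its proof is assumed. Its proof then reduces to the two-point inequality \eqref{eq:key}, read once at a solution and once at a weak cluster point. For couplings that are not cocoercive, the halfspace \eqref{eq:newH} restores convergence under \eqref{eq:cohypo}, by the same argument.

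\section*{Appendices}

\noindent\textbf{Proof of Lemma \ref{lem:R}.}
Let $s=m/\ell^2$ and $w\in\mathcal H$. By (F1), $w\in Cr+Ar$ if and only if $r=\operatorname{prox}_{sh}(r-sCr+sw)$. The right side is Lipschitz in $r$ with constant $(1-2sm+s^2\ell^2)^{1/2}=(1-m^2/\ell^2)^{1/2}<1$, so there is exactly one such $r$. Taking $w=Cu-Bu$ defines $Ru$. Finally, $Ru=u$ means $Cu-Bu\in Cu+Au$, that is, $0\in Pu$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:counter}.}
Here $A=0$, so \eqref{eq:incl} gives $a(u)=Bu=(y,-x)$, whatever $C$ is. This vector is orthogonal to $u$ and has the same norm. Hence \eqref{eq:step} gives
\[
\|u_{k+1}\|^2=(1+\theta_k^2t_k^2)\|u_k\|^2 .
\]
In particular $u_k\ne0$, so $d_k\ne0$ and $t_k\ge\delta/\ell^2$ by \eqref{eq:bounds}. Since $\liminf_k\theta_k>0$, we get $\|u_k\|\to\infty$. Also $\|d_k\|\ge\|a_k\|/\ell=\|u_k\|/\ell$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:weak}.}

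\emph{Step 1: \eqref{eq:key} at a solution.}
Let $z\in\zer P$, so that $Rz=z$ and $d(z)=a(z)=0$. With $(u,v)=(u_k,z)$, inequality \eqref{eq:key} reads $\langle r_k-z,a_k\rangle\ge-\frac L4\|d_k\|^2$, that is, $\langle u_k-z,a_k\rangle\ge\sigma_k$. Expanding the square and using \eqref{eq:step},
\begin{equation}\label{eq:fejer}
\begin{aligned}
\|u_{k+1}-z\|^2&\le\|u_k-z\|^2-\theta_k(2-\theta_k)t_k^2\|a_k\|^2\\
&\le\|u_k-z\|^2-\theta_k(2-\theta_k)\frac{\delta^2}{\ell^2}\|d_k\|^2 .
\end{aligned}
\end{equation}
So $\|u_k-z\|$ is nonincreasing and converges, and the subtracted term tends to $0$. This proves (i) and (ii).

\emph{Step 2: \eqref{eq:key} at a cluster point.}
Let $u_{k_j}\rightharpoonup v$. Since $d_k\to0$, we have $r_{k_j}\rightharpoonup v$, and $a_k\to0$ by \eqref{eq:bounds}. Put $u=u_{k_j}$ in \eqref{eq:key}, keep $v$ fixed, and let $j\to\infty$. By (F3),
\[
\langle v-Rv,\,-a(v)\rangle\ge-\tfrac L4\|d(v)\|^2,
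\qquad\text{that is,}\qquad \sigma(v)\le0 .
\]
By \eqref{eq:bounds}, $d(v)=0$. Thus $v\in\zer P$.

\emph{Step 3: uniqueness.}
Let $v$ and $w$ be weak cluster points. By Step 2 and (i), the sequence
\[
2\langle u_k,v-w\rangle=\|u_k-w\|^2-\|u_k-v\|^2+\|v\|^2-\|w\|^2
\]
converges. Its limits along the two subsequences agree, so $\langle v,v-w\rangle=\langle w,v-w\rangle$ and $v=w$. Since $(u_k)$ is bounded, (iii) follows from (F2). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sub}.}
Summing \eqref{eq:fejer} gives (i). For (ii), linearity gives $a(u)-a(v)=C(d(u)-d(v))$. Adding $\langle d(u)-d(v),a(u)-a(v)\rangle$ to both sides of \eqref{eq:key}, we obtain
\[
\langle u-v,a(u)-a(v)\rangle\ge\tau\|a(u)-a(v)\|^2 .
\]
With $(u,v)=(u_k,z)$, this yields
\[
\|u_{k+1}-z\|^2\le\|u_k-z\|^2-s(2\tau-s)\|a_k\|^2 .
\]
With $(u,v)=(u_{k+1},u_k)$ and $e=a_{k+1}-a_k$, it yields $-s\langle a_k,e\rangle\ge\tau\|e\|^2$, and hence
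\[
\|a_{k+1}\|^2\le\|a_k\|^2-(2\tau/s-1)\|e\|^2\le\|a_k\|^2 .
\]
Therefore $(n+1)s(2\tau-s)\|a_n\|^2\le\|u_0-z\|^2$. Strong monotonicity of $C$ gives $m\|d_n\|\le\|a_n\|$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lin}.}
Let $\bar u$ be the weak limit given by Theorem \ref{thm:weak}, and take $\kappa,U,V$ at $\bar u$. The vector $w_k=Mu_k-Mr_k$ lies in $Pr_k$, and $\|w_k\|\le(\ell+L)\|d_k\|\to0$. For large $k$ we thus have $w_k\in V$. We also have $r_k\in U$, because either $U=\mathcal H$ or $r_k\to\bar u$ in norm. For such $k$,
\[
D_k:=\dist(u_k,\zer P)\le\|d_k\|+\kappa\|w_k\|\le K\|d_k\|,\qquad K=1+\kappa(\ell+L).
\]
Taking the infimum over $z$ in \eqref{eq:fejer} gives
\[
D_{k+1}^2\le\Bigl(1-\frac{\varepsilon(2-\varepsilon)\delta^2}{\ell^2K^2}\Bigr)D_k^2 .
\]
For each $z\in\zer P$, we have $\|\bar u-z\|\le\lim_j\|u_j-z\|\le\|u_k-z\|$. Hence $\|u_k-\bar u\|\le2D_k$. \qed

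\medskip
\noindent\textbf{Proof of Theorem \ref{thm:other}.}
Put $\hat\sigma(u)=\langle d(u),\hat a(u)\rangle-\rho\|\hat a(u)\|^2$. The map $M$ is $(m-L)$-strongly monotone and $(\ell+L)$-Lipschitz, so
\[
\hat\sigma(u)\ge\hat\delta\|d(u)\|^2,\qquad\|\hat a(u)\|\le(\ell+L)\|d(u)\| .
\]
Moreover $\hat H_k=\{z:\langle u_k-z,\hat a_k\rangle\ge\hat\sigma(u_k)\}$. Thus \eqref{eq:bounds} and \eqref{eq:step} hold with $\hat a,\hat\sigma,\hat\delta,\ell+L$ in place of $a,\sigma,\delta,\ell$. Since $\hat a(u)\in P(Ru)$, condition \eqref{eq:cohypo} gives the analogue of \eqref{eq:key},
\[
\langle Ru-Rv,\hat a(u)-\hat a(v)\rangle\ge-\rho\|\hat a(u)-\hat a(v)\|^2 .
\]
We now follow the three steps of the proof of Theorem \ref{thm:weak}. In Step 1, the choice $(u,v)=(u_k,z)$ gives $\langle u_k-z,\hat a_k\rangle\ge\hat\sigma(u_k)$. Then \eqref{eq:fejer} follows with the new constants, and so do (i) and (ii). In Step 2, $d_k\to0$ gives $\hat a_k\to0$. Passing to the limit along $u_{k_j}\rightharpoonup v$ gives $\hat\sigma(v)\le0$, so $d(v)=0$. Step 3 is unchanged. \qed

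\end{document}
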